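# Capacity Achieving Peak Power Limited Inputs for Noise with Jumps: Discreteness Without Finite Discreteness

Claude

*Autonomous unpublished manuscript*

**Abstract.** Finite discreteness of the peak power limited capacity achieving (optimal) input is usually derived from analyticity of the channel. This paper asks what remains when the conditional density has jumps. We consider additive noise whose density has bounded variation, is supported on finitely many bounded intervals, and is bounded away from zero there. We prove that the optimal input is discrete if the distributional derivative of the density is discrete, and has no singular continuous part if that derivative has none. Every step density thus has a discrete optimal input. We show that its mass points can nevertheless be dense, and that capacity can have a dense set of corners on a range of peak amplitudes. Additivity is essential: every unbiased Bernoulli convolution is the unique optimal input of a non-additive channel with a piecewise constant conditional density.

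## I. Introduction

The study of optimal inputs under a peak constraint goes back to Smith [1]. He proved that the optimal input probability measure (p.m.) of the scalar Gaussian channel has finitely many mass points. Such a p.m. will be called *finitely discrete*.

Related conclusions were later reached for Rayleigh fading [2], for classes of additive noise [3], [4], and for conditionally Gaussian channels [5]. Zambianchi, Paolini and Dardari [6] gave sufficient conditions for a general real scalar channel. They require the conditional output density to be analytic in the input, and they exclude a constant marginal information density. The identity principle then limits the number of mass points.

Much less is known when the density has jumps that move with the input. Uniform noise is solved explicitly [7, Exercise 7.5], [8], and has recently been studied under cost and average power constraints [9], [10]. Oettli [8] treated piecewise constant noise by reduction to a discrete channel, and such noise is now listed among the cases with finitely many mass points [9, Sec. I]. This is correct when the steps lie on a common grid. We show that it is false in general.

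In this paper we ask whether discreteness survives without analyticity and without a grid, and whether it must then be *finite* discreteness. For bounded noise with a density of bounded variation that stays away from zero on its support, we locate the possible mass points and restrict the Lebesgue type of the optimal input. For step densities whose nearby jumps have opposite signs, we determine the mass points exactly. A simple consequence concerns uniform noise with two possible widths, the width being known at the receiver. If the widths are incommensurate, the optimal input passes from finitely many mass points to a dense set of them when the input range reaches the sum of the widths.

Section II fixes the notation and Section III states the main results. They are proved in Sections IV–VII. Section VIII contains examples, which also show that the hypotheses on the derivative and the additivity cannot be dropped. Section IX concludes. A lower bound on the output density is deferred to Appendix A, and Appendix B recalls the chain rule that we use.

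## II. Notation and Preliminary Definitions

The channel is $Y=X+N$, where $N$ is independent of $X$ and has density $p$. After a translation, the constraint $|X|\le A$ becomes
$$X\in\mathbb S=[0,L],\qquad L=2A>0.$$
Logarithms are natural. An input with cumulative distribution function (c.d.f.) $G$ gives the output density $u_G$ and the mutual information $I(G)$. The capacity is $C=C(L)$, and $C_K$ is the best rate of an input carried by at most $K$ points.

We denote the optimal input by $\mu$, its c.d.f. by $F$, and its output density by $u=p*\mu$. The marginal information density is
$$i(x)=\int p(y-x)\ln\frac{p(y-x)}{u(y)}\,dy,\qquad x\in\mathbb S .$$

Functions of bounded variation are taken right-continuous, and $D$ is the distributional derivative. For a finite signed measure $\sigma$, we write $\|\sigma\|$ for its total variation and $\check\sigma(V)=\sigma(-V)$ for its reflection. Its discrete, absolutely continuous and singular continuous parts are $\sigma_d$, $\sigma_{ac}$ and $\sigma_{sc}$. We call $\sigma$ *discrete* if $\sigma=\sigma_d$; its mass points may then accumulate.

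## III. Framework and Main Results

We use three conditions, each stronger than the one before.

1. The density $p$ has bounded variation and vanishes outside $E=\bigcup_{k=1}^n[l_k,r_k)$, where $l_1<r_1<l_2<\dots<r_n$ are finite. On $E$ it satisfies $0<m\le p\le M$.
2. The density $p$ is a step function with finitely many steps.
3. Condition 2 holds and $L<L^*$. Here $L^*\in(0,\infty]$ is the smallest distance between two jumps of $p$ of the same sign.

Write
$$\nu=(Dp)_d=\sum_j c_j\delta_{t_j},\qquad d_{jk}=t_j-t_k,$$
so that $c_j\neq0$ is the jump of $p$ at $t_j$. Under Condition 1 there may be infinitely many jumps. We translate the noise so that the leftmost one is at $t_0=l_1=0$.

A *path* is a finite sequence of points of $\mathbb S$ whose successive differences are among the $d_{jk}$. Let $\rho(x)$ be the least number of moves in a path from $\{0,L\}$ to $x$, and let
$$\mathcal R=\{x\in\mathbb S:\rho(x)<\infty\}.$$

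**Theorem 1.** *Under Condition 1, the optimal input $\mu$ exists and is unique. Moreover:*

*(a) the endpoints $0$ and $L$ are mass points, and all mass points lie in $\mathcal R$;*

*(b) if $Dp$ has no singular continuous part, neither has $\mu$;*

*(c) if $Dp$ is discrete, so is $\mu$.*

**Theorem 2.** *Under Condition 2, $\mu$ is discrete and $\mu\{x\}\le b_1e^{-b_2\rho(x)}$ on $\mathcal R$. Let $r$ be the rank of the group generated by the $d_{jk}$ with $|d_{jk}|\le L$. If $r\le1$, then $\mu$ is finitely discrete. If $r\ge2$, then*
$$C-C_K\le b_3\exp\big(-b_4K^{1/(r-1)}\big).$$

**Theorem 3.** *Under Condition 3:*

*(a) $i(x)=C$ on all of $\mathbb S$;*

*(b) the set of mass points is exactly $\mathcal R$, and $\mu\{x\}\ge b_5e^{-b_6\rho(x)}$ there;*

*(c) the capacity is concave on $(0,L^*)$, and $C'(L-)>C'(L+)$ if a path joins $0$ to $L$.*

Here and below, $b_1,b_2,\dots$ are positive constants depending only on $p$ and $L$.

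*Remark 1.* The case $r\le1$ contains the common grid case mentioned in the Introduction. Theorem 3(a), known for uniform noise [8], [9], is the situation that the fourth condition of [6] is meant to exclude. (The Fourier argument in [6, Sec. VIII-A] concerns constancy on the whole line.) Discreteness therefore has a different cause here.

## IV. Existence and Optimality Conditions

Condition 1 is assumed throughout Sections IV–VII. Let $\Omega=\bigcup_k(l_k,r_k+L)$. Every output density is at most $M$ and vanishes almost everywhere outside $\Omega$.

**Proposition 1.** *The optimal input exists and is unique. The function $i$ is absolutely continuous on $\mathbb S$, and*
$$i\le C\ \text{ on }\mathbb S,\qquad i=C\ \text{ on }\operatorname{supp}\mu. \tag{1}$$
*Furthermore $\inf_\Omega u>0$, and $0$ and $L$ are mass points.*

*Proof.* The map $x\mapsto p(\cdot-x)$ is continuous into $L^1$, so weak convergence of inputs implies $L^1$ convergence of outputs. Entropy is $L^1$-continuous on densities with a common bound and a common compact support. A maximizer therefore exists.

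Strict concavity of entropy makes $u$ unique. The Fourier transform of $p$ is entire, hence nonzero almost everywhere on the real line, so $u$ determines $\mu$.

The Kuhn–Tucker argument is standard. If $u_s$ is the output density of $(1-s)\mu+s\delta_x$, then
$$C\ge(1-s)C+s\,D_{KL}\big(p(\cdot-x)\,\|\,u_s\big).$$
Letting $s\downarrow0$ and using lower semicontinuity of divergence gives $i(x)\le C$. Since $\int i\,d\mu=C$, equality holds $\mu$-almost everywhere. Appendix A proves the remaining statements. ∎

For every input c.d.f. $G$ on $\mathbb S$ we have the identity
$$I(G)=\int i\,dG-D_{KL}(u_G\|u). \tag{2}$$

**Lemma 1.** *There is $\kappa>0$ such that*
$$\|\nu*f\|_2^2\ge M\kappa\|f\|_2^2$$
*for every square integrable $f$ vanishing outside $\mathbb S$. The norms may be taken with respect to either counting measure or Lebesgue measure.*

*Proof.* Since $t_j>0$ for $j\ne0$, there is $s>0$ with $\sum_{j\ne0}|c_j|e^{-st_j}\le c_0/2$. The function $\nu*f$ vanishes on the negative half-line. By the triangle inequality,
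$$\|\nu*f\|_2\ge\|e^{-sx}(\nu*f)\|_2\ge\tfrac{c_0}2\|e^{-sx}f\|_2\ge\tfrac{c_0}2e^{-sL}\|f\|_2 .\qquad∎$$

Under Condition 2 we have $u_G=\nu*G$. Also $D_{KL}(u_G\|u)\ge\frac1{2M}\int(u_G-u)^2$, because both densities are at most $M$. Thus (1), (2) and Lemma 1 give, under Condition 2,
$$C-I(G)\ge\frac\kappa2\int(G-F)^2\,dx. \tag{3}$$

## V. The Second Derivative of $i(x)$

In this section we compute $D^2i$ as a measure. This takes the place of the analytic extension in [1], [6].

Let $\Phi$ be the $C^1$ function that equals $\ln$ on $[\inf_\Omega u,M]$ and is affine on either side, and put $g=\Phi(u)$. The chain rule of Appendix B gives
$$Dg=a\,Du=a\,(Dp*\mu),$$
where $a$ is a bounded Borel function with $a\ge1/M$. On $\Omega$, the value $a(y)$ lies between $1/u(y-)$ and $1/u(y)$.

Let $Z=\{x\in(0,L):i(x)=C\}$. By (1), $\mu$ is carried by $Z\cup\{0,L\}$.

**Proposition 2.** *On $(0,L)$,*
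$$D^2i=(Dp)^{\vee}*\big(a\,(Dp*\mu)\big), \tag{4}$$
*where $(Dp)^\vee$ is the reflection of $Dp$. The restriction of $D^2i$ to $Z$ is discrete and nonpositive.*

*Proof.* By (12) in Appendix A and $Dp(\mathbb R)=0$, the derivative $i'$ agrees almost everywhere on $(0,L)$ with
$$\psi(x)=\int g(x+t)\,Dp(dt). \tag{5}$$
This function has bounded variation, and $D\psi=(Dp)^\vee*Dg$. This proves (4).

Each $x\in Z$ maximizes $i$, so $\psi(x-)\ge0\ge\psi(x)$. Hence $D\psi\{x\}\le0$. Moreover, all but countably many points of $Z$ belong to
$$Z_0=\{x:\psi(x-)=\psi(x)=0\}.$$

It remains to show that $D\psi$ vanishes on $Z_0$, which is the usual locality property. The functions $\psi_\varepsilon=\varepsilon\arctan(\psi/\varepsilon)$ tend uniformly to zero as $\varepsilon\downarrow0$. The chain rule gives $D\psi_\varepsilon=a_\varepsilon D\psi$, with $0\le a_\varepsilon\le1$ and $a_\varepsilon\to1_{Z_0}$ pointwise. By dominated convergence, $1_{Z_0}D\psi=0$. ∎

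The part of (4) that involves only the jumps of $p$ is the operator
$$\mathcal T\sigma=\check\nu*\big(a\,(\nu*\sigma)\big).$$
It is a norm convergent sum of translations multiplied by bounded functions, so it preserves each of the three Lebesgue types. On mass functions it acts by
$$\mathcal Tf(x)=\sum_{j,k}c_jc_k\,a(x+t_j)\,f(x+d_{jk}). \tag{6}$$

On $\ell^2$, that is, with counting measure, its norm is at most $B=\|\nu\|^2\sup a$. For $f\in\ell^2$ vanishing outside $\mathbb S$, Lemma 1 gives
$$\langle\mathcal Tf,f\rangle=\sum_ya(y)\,(\nu*f)(y)^2\ge\kappa\|f\|_2^2. \tag{7}$$
Finally, for a weight $\chi$,
$$\mathcal T(\chi f)(x)-\chi(x)\mathcal Tf(x)=\sum_{j,k}c_jc_k\,a(x+t_j)\,[\chi(x+d_{jk})-\chi(x)]\,f(x+d_{jk}). \tag{8}$$

## VI. Characterization of the Optimal Input

Inequality (7) has no direct meaning for a singular continuous measure. The next proposition overcomes this by applying (7) along the orbits of the group generated by the $d_{jk}$. The use of slowly varying exponential weights is borrowed from spectral theory, in particular from Combes and Thomas [11].

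**Proposition 3.** *Let $\sigma$ be a finite nonnegative measure carried by a Borel set $Z'\subseteq\mathbb S$. If the restriction of $\mathcal T\sigma$ to $Z'$ is nonpositive, then $\sigma=0$.*

*Proof.*

*a) Reduction to orbits.* Let $\Gamma$ be the countable additive group generated by the $d_{jk}$. For $\gamma\in\Gamma$ put $\sigma_\gamma(V)=\sigma(V+\gamma)$. Choose a finite measure $\omega$ dominating all the $\sigma_\gamma$, and set
$$f_x(\gamma)=\frac{d\sigma_\gamma}{d\omega}(x)\ge0 .$$
We regard $f_x$ as a function on the coset $x+\Gamma$, with $\gamma$ standing for the point $x+\gamma$.

The measure $V\mapsto\mathcal T\sigma(V+\gamma)$ has $\omega$-density
$$\sum_{j,k}c_jc_k\,a(x+\gamma+t_j)\,f_x(\gamma+d_{jk})=\mathcal Tf_x(\gamma).$$
The series converges absolutely almost everywhere, because each $f_x(\gamma)$ has integral $\|\sigma\|$.

The hypotheses now say the following for $\omega$-almost every $x$ and all $\gamma$. If $x+\gamma\notin Z'$, then $f_x(\gamma)=0$. If $x+\gamma\in Z'$, then $\mathcal Tf_x(\gamma)\le0$. Thus $f_x$ vanishes outside $\mathbb S$, and $f_x\,\mathcal Tf_x\le0$ everywhere on the coset.

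*b) An invariant seminorm.* For $\chi\in\ell^1(\Gamma)$ define
$$Q(\chi)=\int\|\chi f_x\|_{\ell^2(\Gamma)}\,\omega(dx)\le\|\chi\|_1\|\sigma\| .$$
The integrand is homogeneous of degree one in the densities, so $Q$ does not depend on the choice of $\omega$.

For $d\in\Gamma$, the translate $\omega(\cdot+d)$ also dominates all the $\sigma_\gamma$. The density of $\sigma_{\gamma+d}$ with respect to it is $f_{x+d}(\gamma)$. Therefore
$$Q\big(\chi(\cdot-d)\big)=Q(\chi). \tag{9}$$

For almost every $x$, both $\chi f_x$ and the right side of (8) with $f=f_x$ belong to $\ell^2$. Pair (8) with $\chi f_x$, and use (7), the inequality $f_x\mathcal Tf_x\le0$, and Cauchy–Schwarz. Dividing by $\|\chi f_x\|_2$ where it is nonzero, and integrating, we obtain
$$\kappa\,Q(\chi)\le(\sup a)\sum_{j,k}|c_jc_k|\,Q\big(\chi-\chi(\cdot-d_{jk})\big). \tag{10}$$

*c) Choice of the weight.* Fix $0<\varepsilon<\kappa/(3B)$. Choose a finite index set $J$ such that the pairs outside $J\times J$ contribute at most $\varepsilon\|\nu\|^2$ to $\sum|c_jc_k|$.

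Let $\Gamma_J$ be the group generated by the $d_{jk}$ with $j,k\in J$, and let $|\gamma|_J$ be the word length in these generators. Put
$$\chi(\gamma)=(1+\varepsilon)^{-|\gamma|_J}\ \text{ on }\Gamma_J,\qquad \chi=0\ \text{ elsewhere}.$$
Balls in a finitely generated abelian group grow polynomially, so $\chi\in\ell^1$.

For $j,k\in J$ we have $|\chi-\chi(\cdot-d_{jk})|\le\varepsilon\chi$. For the other pairs, (9) gives $Q(\chi-\chi(\cdot-d_{jk}))\le2Q(\chi)$. So (10) yields $\kappa Q(\chi)\le3\varepsilon BQ(\chi)$, which forces $Q(\chi)=0$. Since $\chi(0)=1$, we have $\|\sigma\|\le Q(\chi)=0$. ∎

*Proof of Theorem 1.* Existence, uniqueness and the statement about the endpoints are in Proposition 1.

(a) Convolution with a nonatomic measure is nonatomic, so the discrete part of (4) is $\mathcal T\mu_d$. Let $\sigma$ be the restriction of $\mu_d$ to $Z'=Z\setminus\mathcal R$. No point of $Z'$ differs from a point of $\mathcal R$ by some $d_{jk}$. Hence $\mathcal T\sigma=\mathcal T\mu_d$ on $Z'$, and this is nonpositive by Proposition 2. Proposition 3 gives $\sigma=0$.

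(b) If $Dp-\nu$ is absolutely continuous, then (4) equals $\mathcal T\mu$ plus an absolutely continuous measure. Its singular continuous part is therefore $\mathcal T\mu_{sc}$, which vanishes on $Z$ by Proposition 2. Since $\mu_{sc}$ is carried by $Z$, Proposition 3 gives $\mu_{sc}=0$.

(c) If $Dp=\nu$, then (4) equals $\mathcal T\mu$. The argument of (b) then applies to $\mu_{ac}$ as well. ∎

*Proof of Theorem 2.* Discreteness is Theorem 1(c). Let $f(x)=\mu\{x\}$. Then $f\,\mathcal Tf\le0$ on $(0,L)$ by Proposition 2, and $|\mathcal Tf|\le B$ everywhere.

On $\mathbb S$ take $\chi=(1+\varepsilon)^{\min(\rho,n)}$ with $\varepsilon=\kappa/(2B)$. This weight equals $1$ at both endpoints. When $x$ and $x+d_{jk}$ lie in $\mathbb S$, it satisfies
$$|\chi(x+d_{jk})-\chi(x)|\le\varepsilon\chi(x+d_{jk}).$$
Only such pairs contribute when (8) is paired with $\chi f$. Hence (7) gives
$$\kappa\|\chi f\|_2^2\le B+\varepsilon B\|\chi f\|_2^2 .$$
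Thus $\|\chi f\|_2^2\le2B/\kappa$. Letting $n\to\infty$ proves the bound on the masses.

If $r\le1$, then $\mathcal R$ is finite. Let $r\ge2$, and fix a basis of the group in the statement. A point with $\rho\le n$ is an endpoint plus a group element whose $r$ coordinates are $O(n)$. Once $r-1$ coordinates are chosen, membership in $\mathbb S$ leaves $O(1)$ values for the last one. There are therefore $O(n^{r-1})$ such points, and $\tau_n=\mu(\rho>n)$ decays exponentially.

Let $G$ be the c.d.f. of $\mu$ conditioned on $\{\rho\le n\}$. Then $u_G\le u/(1-\tau_n)$, so (1) and (2) give $C-I(G)\le-\ln(1-\tau_n)$. Taking $n$ to be a small multiple of $K^{1/(r-1)}$ completes the proof. ∎

## VII. About Finite Discreteness

This section proves Theorem 3. By part (b), finite discreteness under Condition 3 is equivalent to finiteness of $\mathcal R$.

*Proof of Theorem 3(a) and (b).* Let $f(x)=\mu\{x\}$. For $x\in\mathbb S$, a term of (6) with $j\ne k$ can be nonzero only if $|d_{jk}|\le L$. In that case $c_jc_k<0$.

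It follows that $D^2i=\mathcal T\mu\le0$ on every component of $(0,L)\setminus\operatorname{supp}\mu$. So $i$ is concave there, as was observed for uniform noise in [9]. It equals $C$ at both ends of the component and is at most $C$ inside. Hence it equals $C$ throughout, which proves (a).

Consequently $\mathcal Tf=0$ on $(0,L)$, that is,
$$f(x)\sum_jc_j^2\,a(x+t_j)=\sum_{j\ne k}|c_jc_k|\,a(x+t_j)\,f(x+d_{jk}).$$
The function $a$ is bounded above and away from zero. Thus $f(x)\ge b_7f(x+d_{jk})$ for all $x\in(0,L)$ and all $j\ne k$. Both endpoints have positive mass, so induction along a shortest path gives the lower bound in (b). Theorem 1(a) excludes any other mass point. ∎

*Proof of Theorem 3(c).* We compare two c.d.f.s with their pointwise maximum and minimum, as in supermodular optimization [12].

*a) Concavity.* Let $0<\delta<L$ with $L+\delta<L^*$. Let $F_1$ and $F_2$ be the optimal c.d.f.s for the intervals $[0,L+\delta]$ and $[\delta,L]$, and set
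$$F_\vee=\max(F_1,F_2),\qquad F_\wedge=\min(F_1,F_2),\qquad W=F_1-F_2 .$$
Then $F_\vee$ is an input on $[0,L]$ and $F_\wedge$ is an input on $[\delta,L+\delta]$.

Fix $y$, and let $u_1,u_2,u_\vee,u_\wedge$ be the four output densities at $y$. Each has the form $\sum_jc_jG(y-t_j)$. The four c.d.f.s agree outside $[0,L+\delta]$. Since $L+\delta<L^*$, at most two of the points $y-t_j$ lie in that interval, and if there are two, their jumps have opposite signs.

If $W$ does not take opposite signs at two such points, then $\{u_1,u_2\}=\{u_\vee,u_\wedge\}$. Otherwise, say $W(y-t_j)>0>W(y-t_k)$. Put $P=c_j|W(y-t_j)|$ and $P'=c_k|W(y-t_k)|$, so that $PP'<0$ and
$$u_1=u_\wedge+P,\qquad u_2=u_\wedge+P',\qquad u_\vee=u_\wedge+P+P'.$$
Thus $u_\vee$ and $u_\wedge$ lie between $u_1$ and $u_2$ and have the same sum. With $\eta(s)=-s\ln s$, the function $\eta(s)+s^2/(2M)$ is concave on $[0,M]$. Hence
$$\eta(u_\vee)+\eta(u_\wedge)-\eta(u_1)-\eta(u_2)\ge|PP'|/M .$$

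Integrate over $y$, and apply (3) to $F_\vee$ and, after translation, to $F_\wedge$. This gives
$$2C(L)-C(L+\delta)-C(L-\delta)\ge b_8\int e(x)\,dx, \tag{11}$$
where, with $z^-=\max(-z,0)$,
$$e(x)=\big(F_\vee(x)-F(x)\big)^2+\big(F_\wedge(x)-F(x-\delta)\big)^2+\sum_{j\ne k}\big(W(x)W(x+d_{jk})\big)^- .$$
In particular $C$ is midpoint concave on $(0,L^*)$. It is also monotone, hence concave.

*b) Corners.* Let $0=x_0,\dots,x_n=L$ be a path. By Theorem 3(b), $q=\min_l\mu\{x_l\}>0$. Fix $s\in(0,\delta)$. For every $l$,
$$F(x_l+s)-F(x_l+s-\delta)\ge q .$$

Suppose first that $|W(x_l+s)|\le q/2$ for some $l$. Since $|W|=F_\vee-F_\wedge$, the two squares in $e(x_l+s)$ sum to at least $q^2/8$.

Otherwise $|W(x_l+s)|>q/2$ for all $l$. We have $W(s)\ge0\ge W(L+s)$, because $F_2(s)=0$ and $F_2(L+s)=1$. So $W$ changes sign between two consecutive points of the shifted path, and $e(x_l+s)\ge q^2/4$ for some $l$.

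In both cases $\sum_le(x_l+s)\ge q^2/8$. Integrating over $s$ gives $(n+1)\int e\ge\delta q^2/8$. Dividing (11) by $\delta$ and letting $\delta\downarrow0$ yields $C'(L-)>C'(L+)$. ∎

## VIII. Examples

### A. Uniform Noise with Two Fading States

Let $Y=HX+U$, with $U$ uniform on $[0,1)$. The gain $H$ takes the values $1/\alpha$ and $1/\beta$ with probabilities $\pi_1,\pi_2>0$, where $\alpha,\beta>0$. The variables $X$, $H$ and $U$ are independent, and the receiver knows $H$.

**Corollary 1.** *Suppose that $\alpha/\beta$ is irrational.*

1. *If $L<\alpha+\beta$, the optimal input is finitely discrete. If $L\ge\alpha+\beta$, it is discrete and its mass points are dense in $\mathbb S$.*
2. *The capacity is concave in $L$ and has a corner at every $L\ge\alpha+\beta$ in $\alpha\mathbb Z+\beta\mathbb Z$.*
3. *If $L\ge\alpha+\beta$ and $\alpha/\beta$ is not a Liouville number, then $C-C_K=e^{-\Theta(K)}$ as $K\to\infty$.*

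*Proof.* For any $T>\alpha+L$, the channel is equivalent to the additive channel with
$$p=\frac{\pi_1}\alpha1_{[0,\alpha)}+\frac{\pi_2}\beta1_{[T,T+\beta)},$$
whose output reveals the state. Condition 3 holds, and the only possible moves are $\pm\alpha$ and $\pm\beta$.

As in the periodicity theorem of Fine and Wilf [13], the threshold is $\alpha+\beta$. Consider the map of $[0,\alpha+\beta)$ that adds $\alpha$ when $x<\beta$ and subtracts $\beta$ otherwise. It is an irrational rotation.

If $L<\alpha+\beta$, every move is this rotation or its inverse. Each forward and backward orbit enters $(L,\alpha+\beta)$, so $\mathcal R$ is finite.

If $L\ge\alpha+\beta$, paths from $0$ reach its whole orbit, which is $(\alpha\mathbb Z+\beta\mathbb Z)\cap[0,\alpha+\beta)$. Further moves by $\alpha$ reach all of $(\alpha\mathbb Z+\beta\mathbb Z)\cap\mathbb S$. Theorems 2 and 3 now give the first two claims, and also the upper bound in the third, since $r=2$.

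For the lower bound, take the first $K+1$ points of the orbit of $0$. Each has mass at least $q=b_5e^{-b_6K}$. The non-Liouville assumption separates them by at least $2\ell$, for some $\ell\ge b_9K^{-b_{10}}$. The c.d.f. $G$ of a $K$-point input is constant on the open $\ell$-neighbourhood of at least one of them. Hence $\int(G-F)^2\ge\ell q^2/4$, and (3) applies. ∎

The proof uses only the positions and signs of the jumps. The first claim therefore also holds for a noise density supported on a single interval and made of three steps: two of lengths $\alpha$ and $\beta$, separated by a lower one longer than $L$.

### B. Truncated Gaussian Noise

Let $N$ be a standard Gaussian variable conditioned on $|N|\le T$, and let $\sqrt{2\pi e}<A<T$. The two jumps are more than $L$ apart, so $\mathcal R=\{0,L\}$. By Theorem 1, the optimal input consists of two endpoint masses and an absolutely continuous part.

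That part is nonzero. Indeed, the differential entropy $h(N)$ is at most $\frac12\ln(2\pi e)$, so a uniform input gives
$$C\ge\ln(2A)-h(N)>\ln2 .$$
For these amplitudes, Smith's conclusion thus fails after truncation, however large $T$ is. In particular, the hypothesis of Theorem 1(c) cannot be dropped.

### C. Noise with a Cantor Component

We now show that the hypothesis of Theorem 1(b) cannot be dropped. Let $L=1$, and let $\theta$ be the Cantor distribution rescaled to $[1/3,2/3]$. Take
$$p(t)=M\big(1-\varepsilon\,\theta([0,t])\big),\qquad 0\le t<3,$$
where $M$ normalizes. Then $Dp=M(\delta_0-\varepsilon\theta-(1-\varepsilon)\delta_3)$, and the only mass points are $0$ and $1$. We claim that $\mu_{sc}\ne0$ for small $\varepsilon>0$.

First, $\mu\{0\}\ge1/4$ for small $\varepsilon$. As $\varepsilon\to0$, mutual information converges uniformly in the input. Hence $\mu$ converges weakly to the optimum for uniform noise, which is $(\delta_0+\delta_1)/2$ by Theorem 1 and symmetry. If $\mu\{0\}<1/4$, then $F(x)=1/4$ at some interior point $x$ of the support. The function $\psi$ is continuous on $(0,1)$, because (4) has no atoms there, so $\psi(x)=0$. But (5) gives $\psi(x)/M=\ln\frac14-\ln\frac34+O(\varepsilon)$, a contradiction.

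It follows that $a$ is bounded on $(0,3)$ uniformly in $\varepsilon$. On $(0,1)$, formula (4) reads
$$M^{-2}D^2i=\big(a(x)+(1-\varepsilon)^2a(x+3)\big)\mu-\Xi_1+\Xi_2,$$
where
$$\Xi_1=\varepsilon a\,(\theta*\mu)+\varepsilon\,\check\theta*(a\mu)\ge\frac{\varepsilon}{4M}\theta,\qquad \Xi_2=\varepsilon^2\,\check\theta*\big(a\,(\theta*\mu)\big)\ge0,$$
and $\|\Xi_2\|=O(\varepsilon^2)$.

Suppose that $\mu_{sc}=0$. Within $(0,1)$, the measure $\mu$ then vanishes on $\operatorname{supp}\theta$ and off $Z$. On the rest of $(0,1)$ we have $D^2i=0$, by Proposition 2. Therefore
$$M^{-2}D^2i\le\Xi_2-\frac\varepsilon{4M}\theta .$$
For small $\varepsilon$, the integral of $x(1-x)$ against $D^2i$ is then negative. Integration by parts shows that this integral equals $2\int_0^1(C-i)\,dx\ge0$, a contradiction.

### D. A Non-Additive Channel

The general model of [6] allows the jumps to move at different speeds as the input varies. Discreteness can then fail even for a piecewise constant density.

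Fix $0<\lambda<1$. For $x,t\in[0,1]$ put
$$s(t,x)=2\cdot1\{x\le t\}-1\{\lambda x\le t\}-1\{\lambda x+1-\lambda\le t\},$$
and define
$$p_{Y|X}(y|x)=\tfrac12\big(1+\operatorname{sgn}(y)\,s(|y|,x)\big),\qquad|y|\le1 .$$
This density takes the values $0$, $\frac12$ and $1$ on finitely many polygons.

**Proposition 4.** *This channel has capacity $(1-\lambda)\ln2$. Its unique optimal input is the Bernoulli convolution, that is, the law of $(1-\lambda)\sum_{n\ge0}\lambda^n\xi_n$ for independent fair bits $\xi_n\in\{0,1\}$.*

*Proof.* We have $|s(t,x)|=1$ on $[\lambda x,\lambda x+1-\lambda)$, and $s(t,x)=0$ elsewhere. Hence $h(Y|X=x)=\lambda\ln2$ for every $x$.

Also $h(Y)\le\ln2$, with equality exactly when $\mathbb E\,s(t,X)=0$ for almost every $t$. This says that $X$ has the same law as $\lambda X+(1-\lambda)\xi$, where $\xi$ is an independent fair bit. The stated law satisfies this equation, and iterating the equation shows that no other law does. ∎

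For $\lambda=1/3$ the optimal input is the Cantor distribution. For $\lambda=(\sqrt5-1)/2$ it is singular continuous with full support [14]. For almost every $\lambda\in(1/2,1)$ it is absolutely continuous [15]. Here the translations of Section VI are replaced by affine maps, which generate a group of exponential growth.

## IX. Conclusion

Under Condition 1, the jumps of the noise density determine where mass points can occur, and the Lebesgue type of its derivative restricts that of the optimal input. Step noise always gives a discrete input. When nearby jumps alternate in sign, finite discreteness is an arithmetic property of their positions, and it can fail for a channel as simple as uniform noise with two fading states.

When jumps of the same sign lie within distance $L$, our results give only the inclusion of the mass points in $\mathcal R$. An exact criterion for finite discreteness in that case remains open, as does the extension to noise of unbounded support.

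## Appendix A: A Lower Bound on the Output Density

We complete the proof of Proposition 1. Let $\Lambda=\ln(M/u)\ge0$ on $\Omega$, and $\Lambda=0$ elsewhere. For $x\in\mathbb S$,
$$i(x)=-h(N)-\ln M+\int p(t)\Lambda(x+t)\,dt .$$
Since $i\le C$ and $p\ge m$ on $E$, the function $\Lambda$ is integrable on each set $x+E$. Finitely many of these sets cover $\Omega$, so $\Lambda\in L^1$. It follows that $i$ is absolutely continuous, with
$$i'(x)=-\int\Lambda(x+t)\,Dp(dt)\quad\text{for almost every }x\in(0,L). \tag{12}$$
In this integral $x+t\in\Omega$, because $Dp$ is carried by $\overline E$. Continuity of $i$ gives (1).

To prove $\inf_\Omega u>0$, it suffices by compactness to show that no one-sided limit of $u$ taken from within $\Omega$ is zero. Reflecting the channel exchanges the two sides. So suppose that $u(y_0)=0$ and that $\Omega$ contains an interval with left endpoint $y_0$.

Put
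$$v(y)=\sum_k\mu\big((y-r_k,y-l_k]\big),$$
so that $mv\le u\le Mv$. If $v(y)=0$ and $0<s<\min_k(r_k-l_k)$, then
$$v(y+s)=\sum_k\mu\big((y-l_k,y-l_k+s]\big), \tag{13}$$
which is nondecreasing in $s$. Since $u>0$ almost everywhere on $\Omega$, one of the points $x_0=y_0-l_k$ satisfies $\mu((x_0,x_0+s])>0$ for all $s>0$. Thus $x_0\in[0,L)$ is a limit of support points from the right.

For every $\delta>0$ there is $\varepsilon>0$ with $\mu((x_0+\varepsilon,x_0+\delta])>0$. Consequently, for each $k$,
$$u\text{ is bounded away from zero on }[x_0+l_k+\delta,\;x_0+r_k+\varepsilon]. \tag{14}$$

Call $k$ *singular* if $u(x_0+l_k)=0$. At least one index is singular. For a nonsingular $k$, right-continuity and (14) show that $[l_k,r_k]$ contributes $O(1)$ to (12) at $x=x_0+s$, as $s\downarrow0$.

Choose $\delta<\frac12\min_k(r_k-l_k)$ such that $|Dp|((l_k,l_k+\delta])\le m/2$ for all $k$. For a singular $k$, the interval $(l_k+\delta,r_k]$ contributes $O(1)$, by (14). Moreover, (13) gives
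$$\Lambda(x_0+s+t)\le\Lambda(x_0+s+l_k)+\ln(M/m)$$
for $0<s<\delta$ and $t\in[l_k,l_k+\delta]$. Since $Dp\{l_k\}\ge m$, we conclude that, for almost every small $s$,
$$i'(x_0+s)\le-\frac m2\sum_{k\text{ singular}}\Lambda(x_0+s+l_k)+O(1).$$

The right side tends to $-\infty$ as $s\downarrow0$. So $i$ is strictly decreasing just to the right of $x_0$. This contradicts (1), because support points accumulate there. Hence $\inf_\Omega u>0$.

Finally,
$$u(l_1)=p(l_1)\,\mu\{0\},\qquad u\big((r_n+L)-\big)=p(r_n-)\,\mu\{L\}.$$
Both are limits from within $\Omega$, so both endpoint masses are positive. ∎

## Appendix B: A Useful Theorem

**Theorem 4** (Vol'pert's chain rule [16, Theorem 3.96]). *Let $v$ be right-continuous and of bounded variation on $\mathbb R$, and let $\Phi$ be $C^1$ with bounded derivative. Then $\Phi(v)$ has bounded variation, and $D\Phi(v)=a\,Dv$, where*
$$a(y)=\int_0^1\Phi'\big((1-s)\,v(y-)+s\,v(y)\big)\,ds .$$
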